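# Polynomial-Size Linear Lifts and Exact Difference-of-Convex Reformulations for Bilevel Programs with a Convex Quadratic Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference of convex (DC) algorithms for bilevel hyperparameter selection use the value function of the lower level problem or, following Gao et al. (2023), its Moreau envelope. These reformulations generally have no exact penalty and are solved after a relaxation. In this paper, we give exact DC reformulations of polynomial size when the lower level is a convex quadratic program with rational data and a bounded feasible region, and the hyperparameters enter its linear cost and right-hand side affinely.

The main tool is a characterization. A family of continuous piecewise affine maps has pieces of polynomial bit size and can be evaluated in polynomial time if and only if one can construct, in polynomial time, linear programs with sharp minima whose projected solutions equal these maps at every real value of a right-hand-side parameter. It follows that the quadratic lower level can be replaced by such a linear program exactly when its solution map is lower semicontinuous. In all cases, its proximal residual is a difference of two linear programming values of polynomial size. The same holds for the support function of the matching polytope. The results concern exact representation, and we do not claim that the programs are practical.

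## 1 Introduction

A bilevel program seeks the best pair $(x,y)$ among those in which $y$ solves a second problem determined by $x$. We study

$$
\text{(BP)}\qquad \min_{x\in X,\;y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),
$$

where $S(x)$ is the solution set of the convex quadratic program

$$
(P_x)\qquad \min_y\ f(x,y):=\tfrac12 y^\top Qy+(c+Dx)^\top y\quad\text{s.t.}\quad Ay\le b+Bx .
$$

This class includes the selection of lasso weights and of misclassification costs in support vector machines. The function $f$ is convex in $y$, but usually not in $(x,y)$.

The value function approach replaces $y\in S(x)$ by feasibility together with $f(x,y)-v(x)\le0$, where $v(x)$ is the optimal value of $(P_x)$. Ye et al. (2023) showed that this is a DC constraint when the lower level is jointly convex. Gao et al. (2022) rewrote several training problems in jointly convex form, using the structure of their regularizers. To reach further problems, Gao et al. (2023) replaced $v$ by the Moreau envelope $v_\gamma(x,y)$ and obtained a difference of weakly convex functions.

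The convergence guarantees of these methods rely on relaxing the constraint to $f-v\le\epsilon$ or $f-v_\gamma\le\epsilon$. The reason is visible when $f=\frac12(y-x)^2$ and $F=y-x$. Both gaps are then multiples of $(y-x)^2$, so no finite penalty is exact. For a related gap function, Bai et al. (2026) study the resulting unbounded multipliers and obtain C-stationarity in the limit.

The difficulty disappears when the lower level is a linear program in which $x$ enters only the right-hand side. Then $v$ is convex and polyhedral, and the penalty is exact (see Ye and Zhu, 1995). This raises a question: *which lower levels can be put in this form, and at what cost?*

Without a size bound, much is known. Every continuous piecewise affine map is a linear image of the solution of a parametric linear program (Hempel et al., 2015), and broad classes of piecewise functions are DC (Nouiehed et al., 2019). These constructions list the pieces. Their number can be exponential for the lasso and for support vector machines, even with one hyperparameter (Mairal and Yu, 2012; Gärtner et al., 2012).

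The known small formulations do something different. The Karush–Kuhn–Tucker (KKT) reformulation gives the multipliers to the upper level, which can create local minimizers (Dempe and Dutta, 2012), and it does not decompose the objective as a function of $x$. Linear programs that simulate polynomial time algorithms (Dobkin et al., 1979; Avis et al., 2019) take a binary encoding as input, whereas $x$ is a real vector. Exact small constructions for real inputs exist for particular problems, such as maximum flow (Hertrich and Sering, 2023). We know of no earlier polynomial bound even for the projection onto a general polytope.

In this paper, we prove the following. The bilevel statements assume rational data and a bounded feasible region (Assumption 1).

- Every continuous piecewise affine map that has pieces of polynomial bit size and can be evaluated in polynomial time is the projected solution map of a linear program of polynomial size. The program is built deterministically in polynomial time and is exact at all real parameter values. A converse also holds (Theorem 1).
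- Problem $(P_x)$ can be replaced by such a linear program, with the same upper level variables, if and only if $S$ is lower semicontinuous. For convex Lipschitz $F$, the function $\min_{y\in S(x)}F(x,y)$ is then exactly a difference of two convex value functions (Theorem 3).
- Without lower semicontinuity, the proximal residual of $(P_x)$ is a difference of two linear programming values of polynomial size. For Lipschitz $F$ it is an exact penalty (Theorem 4).

The proof combines the Diophantine decomposition of Frank and Tardos (1987) with averaging over shifted samples, an idea from the complexity of equilibria (Daskalakis et al., 2009; Chen et al., 2009). There, averaging gives approximations. We make it exact by running each Boolean computation at a scale that vanishes where its input bits change, and by implementing division with a convex function.

The polynomials have high degree and the coefficients can be exponentially large in magnitude, so we report no numerical experiments. Hyperparameters that enter $Q$ or $A$, such as a ridge weight or a kernel width, are not covered. Neither is the group lasso.

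The paper proceeds as follows. Section 2 states the reformulations, and Section 3 constructs the linear programs. Section 4 gives a DC algorithm with a fixed penalty. Section 5 proves its convergence, derives a consequence for extended formulations, and discusses limits of the construction. Section 6 treats hyperparameter tuning examples.

## 2 Linear programming reformulation of bilevel programs

### 2.1 Linear lifts and polynomial families

Size means binary encoding length. Distances to sets and Lipschitz constants refer to the $\ell_1$ norm.

**Definition 1.** Let $\Sigma$ assign a nonempty subset of $\mathbb R^m$ to each $x\in X\subseteq\mathbb R^n$. A *linear lift* of $\Sigma$ on $X$ is a linear program with rational data,

$$
V(x):=\min_{y,w}\{\ell(y,w):\ E(y,w)\ge e+Hx\},
$$

such that, for every $x\in X$, the $y$-components of its optimal solutions form exactly $\Sigma(x)$. The lift is *sharp* if, for every $x\in X$ and every feasible $(y,w)$,

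$$
\ell(y,w)-V(x)\ \ge\ \operatorname{dist}(y,\Sigma(x)). \tag{1}
$$

For a sharp lift of a single-valued map $\Phi$, inequality (1) gives

$$
V(x)+\Phi_i(x)=\min_{y,w}\{\ell(y,w)+y_i:\ E(y,w)\ge e+Hx\}. \tag{2}
$$

Each component of $\Phi$ is therefore a difference of two convex linear programming values.

**Definition 2.** Consider maps $\Phi_{\mathcal I}:\mathbb R^n\to\mathbb R^m$ indexed by a set of binary strings $\mathcal I$, where $n$ and $m$ are polynomially bounded in $|\mathcal I|$ and computable in polynomial time. The maps form a *polynomial family* if:

1. each $\Phi_{\mathcal I}$ is continuous;
2. at every $x$, each component equals $(\langle a,x\rangle+a_0)/d$ for some integers $a_0,\dots,a_n$ and $d\ge1$ of absolute value at most $K=2^{\pi(|\mathcal I|)}$, where $\pi$ is a fixed polynomial;
3. $\Phi_{\mathcal I}(x)$ can be computed in polynomial time from $\mathcal I$ and a rational $x$.

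The number of pieces may be exponential, and no list of them is given.

**Theorem 1.** *A family $(\Phi_{\mathcal I})$ is polynomial if and only if there is a polynomial time algorithm that, given $\mathcal I$, outputs a sharp linear lift of $\Phi_{\mathcal I}$ on all of $\mathbb R^n$.*

The proof is in Section 3.

### 2.2 Reformulation of (BP) with the same upper level variables

Let

$$
\mathcal F(x):=\{y:Ay\le b+Bx\},\qquad C:=\{(x,y):x\in X,\ y\in\mathcal F(x)\},
$$

and let $\Gamma\subseteq C$ be the feasible set of (BP).

**Assumption 1.** The data of $(P_x)$ are rational, and $Q$ is symmetric positive semidefinite. The set $X$ is a nonempty polytope given by rational inequalities, $\mathcal F(x)\neq\emptyset$ for all $x\in X$, and $C$ is bounded.

The map $S$ is *lower semicontinuous* if $\operatorname{dist}(y,S(x^k))\to0$ whenever $x^k\to x$ in $X$ and $y\in S(x)$.

For a vector $d$, put $\psi_d(x):=\min_{y\in S(x)}\langle d,y\rangle$. For a matrix, $\psi$ is applied row by row. For rational $\gamma>0$, define the proximal mapping of Gao et al. (2023) and its residual by

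$$
S_\gamma(x,y):=\operatorname*{argmin}_{u\in\mathcal F(x)}\Big\{f(x,u)+\tfrac1{2\gamma}\|u-y\|_2^2\Big\},
\qquad R(x,y):=\|y-S_\gamma(x,y)\|_1 .
$$

The fixed points of $S_\gamma(x,\cdot)$ are the solutions of $(P_x)$, so $\Gamma=\{z\in C:R(z)=0\}$. We write $\Pi$ for the Euclidean projection.

**Lemma 2.** *Consider instances satisfying Assumption 1.*

*(a) The set $\Gamma$ is compact, and for $x\in X$,*

$$
S(x)=\{y:\ Qy=\psi_Q(x),\ \ \psi_A(x)\le Ay\le b+Bx\}. \tag{3}
$$

*(b) The functions $\psi_d\circ\Pi_X$, indexed by rational $d$ and by the instances with lower semicontinuous $S$, form a polynomial family.*

*(c) The functions $R\circ\Pi_C$, indexed by rational $\gamma>0$ and by all instances, form a polynomial family.*

The proof uses standard quadratic programming facts and is given in Appendix A.

We also use the following sensitivity result (Schrijver, 1986, Theorem 10.5). The optimal set of a linear program is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty. The constant depends only on the matrix, and for a rational matrix an upper bound can be computed in polynomial time. With zero objective, this is Hoffman's error bound.

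**Theorem 3.** *Let Assumption 1 hold.*

*(a) The map $S$ has a linear lift on $X$ if and only if it is lower semicontinuous. In that case, a sharp lift can be constructed in polynomial time.*

*(b) Suppose that $S$ is lower semicontinuous, $F$ is $L_F$-Lipschitz on $C$, and $\beta\ge L_F$. For this sharp lift and every $x\in X$,*

$$
\varphi(x):=\min_{y\in S(x)}F(x,y)=U(x)-\beta V(x), \tag{4}
$$

*where*

$$
U(x):=\min_{y,w}\{F(x,y)+\beta\ell(y,w):\ E(y,w)\ge e+Hx\}.
$$

*The function $V$ is convex and polyhedral. If $F$ is convex on $C$, then $U$ is convex on $X$.*

*Proof.* (a) If a lift exists, the sensitivity result shows that $S$ is Lipschitz, and hence lower semicontinuous.

Conversely, let $S$ be lower semicontinuous. By Lemma 2 and Theorem 1, we can construct a sharp lift of $\Phi=(\psi_Q,\psi_A)\circ\Pi_X$. Denote its output variables by $(q,a)$, its objective by $\ell_0$ and its value by $V_0$. Add a variable $y$ and the constraints

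$$
Qy=q,\qquad a\le Ay\le b+Bx .
$$

Let $x\in X$. Every optimal solution of the original program has $(q,a)=\Phi(x)$. By (3), it extends by precisely the vectors $y\in S(x)$. The enlarged program therefore has value $V_0(x)$ and is a lift of $S$.

At any feasible point, $y$ violates each row of (3) by at most $\|(q,a)-\Phi(x)\|_1\le\ell_0-V_0(x)$. Hoffman's bound gives

$$
\operatorname{dist}(y,S(x))\le\kappa_0\,(\ell_0-V_0(x)),
$$

with $\kappa_0\ge1$ computable in polynomial time. Taking $\ell=\kappa_0\ell_0$ makes the lift sharp.

(b) Every feasible $(y,w)$ satisfies $(x,y)\in C$. Hence

$$
F(x,y)+\beta\big(\ell(y,w)-V(x)\big)\ge F(x,y)+L_F\operatorname{dist}(y,S(x))\ge\varphi(x).
$$

Equality holds when $y$ attains $\varphi(x)$ and $(y,w)$ is optimal for the lift. This proves (4). The convexity claims follow by partial minimization. ∎

Lower semicontinuity holds whenever $S$ is single-valued, because $\Gamma$ is compact. It also holds when $D=0$. In that case $S(x)$ is obtained from $\mathcal F(x)$ by fixing $Qy$ and $c^\top y$. These values are continuous in $x$ by compactness of $\Gamma$, and Hoffman's bound applies.

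### 2.3 Reformulation of (BP) through the proximal mapping

When $S$ jumps, we follow Gao et al. (2023) and treat both $x$ and $y$ as parameters of the proximal problem.

**Theorem 4.** *Let Assumption 1 hold and let $\gamma>0$ be rational. One can construct in polynomial time a rational $\kappa>0$ and two linear programs, with $z=(x,y)$ in the right-hand side only, whose values $G$ and $V$ are finite everywhere and satisfy*

$$
R(z)=G(z)-V(z)\qquad\text{for all }z\in C.
$$

*Let $F$ be $L_F$-Lipschitz on $C$, let $\beta>\kappa L_F$, and put $W:=F+\beta G-\beta V$. Then the local minimizers of (BP) are exactly the local minimizers $z$ of $W$ on $C$ with $W(z)\le\max_CF$. The global minimizers coincide as well.*

*Proof.* The programs come from Lemma 2(c), Theorem 1 and (2). The rest is a classical exact penalty argument (compare Luo et al., 1996), with attention to the size of the constant.

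Consider the hyperplanes on which two of the affine functions allowed by Definition 2 agree. They cut $C$ into polytopes on each of which $R$ is affine, by the argument of Lemma 7 below. By Cramer's rule, the vertices of these polytopes have polynomial size. We can thus compute a rational $\epsilon_0>0$ such that $R$ is zero or at least $\epsilon_0$ at every vertex. Compute also a rational $\Delta>0$ bounding the diameter of $C$, and set $\kappa=\Delta/\epsilon_0$.

Let $z\in C$ with $R(z)<\epsilon_0$, and write $z$ as a convex combination of the vertices of one such polytope. The vertices with $R>0$ carry total weight at most $R(z)/\epsilon_0<1$. Removing them and normalizing gives a point $z'$ such that

$$
z'\in\Gamma,\qquad \|z-z'\|_1\le\kappa R(z),\qquad R\text{ is affine on }[z,z']. \tag{5}
$$

Let $\bar z$ be a local minimizer of (BP). For $z\in C$ near $\bar z$, the point $z'$ is also near $\bar z$. Hence $W(z)\ge F(z')\ge F(\bar z)=W(\bar z)$.

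Conversely, let $z$ be a local minimizer of $W$ with $W(z)\le\max_CF$. Then $\beta R(z)\le L_F\Delta$, so $R(z)<\epsilon_0$. By (5), for $0<t\le1$,

$$
W(z+t(z'-z))\le W(z)-t(\beta-\kappa L_F)R(z).
$$

Thus $R(z)=0$. Since $W=F$ on $\Gamma$, the point $z$ is a local minimizer of (BP). In particular, every global minimizer of $W$ lies in $\Gamma$, which proves the last claim. ∎

## 3 Construction of the lift

We first show that linear programs can evaluate circuits with convex gates. We then build such a circuit for every polynomial family.

### 3.1 Convex circuits

For $a,z_0,\dots,z_{L-1}\in\mathbb R$, let $\operatorname{div}_L(a,z)$ be the solution $t$ of

$$
t+\sum_{j=0}^{L-1}2^j\min\{t,z_j\}=a .
$$

The left side is continuous and increasing in $t$, with slope at least one. Hence $\operatorname{div}_L$ is well defined and $2^L$-Lipschitz. Moreover, $t\ge\operatorname{div}_L(a,z)$ holds if and only if there are $m_0,\dots,m_{L-1}$ with

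$$
t+\sum_j2^jm_j\ge a,\qquad m_j\le t,\qquad m_j\le z_j. \tag{6}
$$

So $\operatorname{div}_L$ is convex. If $q=1+\sum_j2^jb_j$ with $b_j\in\{0,1\}$, substitution shows that

$$
\operatorname{div}_L(a,sb_0,\dots,sb_{L-1})=a/q\qquad\text{whenever }0\le a\le s. \tag{7}
$$

A *convex circuit* is a sequence of assignments $t_k=\phi_k(x,t_1,\dots,t_{k-1})$, $k=1,\dots,M$, some of which are marked as outputs. Each $\phi_k$ is a rational affine function, the maximum of two such functions, or some $\operatorname{div}_L$ applied to such functions. Coefficients may be negative. Circuits can therefore form minima and absolute values, and their outputs need not be convex in $x$.

**Lemma 5.** *From a convex circuit, one can construct in polynomial time a sharp linear lift on $\mathbb R^n$ of the map that it computes.*

*Proof.* Compute an integer $\Lambda\ge1$ such that every $\phi_k$ is $\Lambda$-Lipschitz in $t$. Put $c_k=(1+2\Lambda)^{M-k}$ and consider

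$$
\min_t\ \sum_kc_kt_k\quad\text{s.t.}\quad t_k\ge\phi_k(x,t_1,\dots,t_{k-1}),\quad k=1,\dots,M .
$$

By (6), this is a linear program of polynomial size with $x$ in the right-hand side only. The vector $t^*$ of true gate values is feasible.

Let $t$ be feasible and put $\delta=t-t^*$. Then $\delta_k\ge-\Lambda\sum_{j<k}|\delta_j|$, and therefore $\delta_k\ge|\delta_k|-2\Lambda\sum_{j<k}|\delta_j|$. It follows that

$$
\sum_kc_k\delta_k\ \ge\ \sum_j|\delta_j|\Big(c_j-2\Lambda\sum_{k>j}c_k\Big)=\|\delta\|_1 .
$$

Thus $t^*$ is the unique optimal $t$, and (1) holds for the outputs. ∎

For circuits without division, a representation by two linear programs is due to Hertrich and Loho (2024).

### 3.2 Boolean computation on real inputs

A circuit is continuous, so it cannot output the binary digits of a real number. The next lemma instead takes several approximate readings and gives each a weight that vanishes where its digits change.

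Let $J,P\ge1$, and let $\chi$ map the grid

$$
\{2^{-P}k-1:\ k=0,\dots,2^{P+2}-1\}^J
$$

to rational vectors. Suppose that $\chi$ is given by a Boolean circuit. The circuit presents each output coordinate as $(p^+-p^-)/q$, through the bits of nonnegative integers $p^+,p^-,q-1<2^L$. For a polynomial time algorithm and a given input length, such a Boolean circuit can be constructed in polynomial time (Arora and Barak, 2009, Chapter 6).

**Lemma 6.** *In time polynomial in $J$, $P$ and the size of the Boolean circuit, one can construct a convex circuit with the following property. On any real input $(z,s,\lambda)$ satisfying*

$$
|z_i|\le s_i,\qquad 0\le\lambda\le s_i\qquad(i=1,\dots,J),
$$

*it outputs numbers $\lambda_\tau$ and vectors $\lambda_\tau\chi(\alpha_\tau)$ for $\tau=0,\dots,J$. Here $\lambda_\tau\ge0$, $\sum_\tau\lambda_\tau=\lambda$, and each $\alpha_\tau$ is a grid point with*

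$$
|\alpha_{\tau i}s_i-z_i|\le2^{-P}s_i\qquad(i=1,\dots,J).
$$

*Proof.* Let $T=J+1$.

*Readings.* For each $\tau$ and $i$, put

$$
y_{\tau i}=2^P(z_i+s_i)+\frac{\tau}{T}s_i\ \in\ [0,2^{P+2}s_i].
$$

Starting from $Y_{P+2}=y_{\tau i}$, compute

$$
e_{\tau ij}=Y_{j+1}-2^js_i,\qquad Y_j=|e_{\tau ij}|\qquad(j=P+1,\dots,0).
$$

By induction, $Y_j\in[0,2^js_i]$. Define $b_{\tau ij}=1$ if $e_{\tau ij}>0$, and $b_{\tau ij}=0$ otherwise. Then

$$
Y_{j+1}=2^js_i+(2b_{\tau ij}-1)Y_j .
$$

Unwinding these identities from $Y_0\in[0,s_i]$ gives an integer $k\in\{0,\dots,2^{P+2}-1\}$ with $ks_i\le y_{\tau i}\le(k+1)s_i$. This integer is computable in polynomial time from the bits alone. The number $\alpha_{\tau i}=2^{-P}k-1$ has the required accuracy.

*Weights.* Each $e_{\tau ij}$ lies in $\pm y_{\tau i}+s_i\mathbb Z$, so $|e_{\tau ij}|\ge\operatorname{dist}(y_{\tau i},s_i\mathbb Z)$. For a fixed $i$, at most one of the $T$ equally spaced shifts makes this distance smaller than $s_i/(2T)$. Since $T>J$, some $\tau$ avoids this for all $i$. Consequently the numbers

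$$
c_\tau=2T\min_{i,j}|e_{\tau ij}|
$$

satisfy $\max_\tau c_\tau\ge\lambda$. Compute

$$
\lambda_\tau=\min\Big\{\lambda,\sum_{\sigma\le\tau}c_\sigma\Big\}-\min\Big\{\lambda,\sum_{\sigma<\tau}c_\sigma\Big\}.
$$

Then $0\le\lambda_\tau\le c_\tau$ and $\sum_\tau\lambda_\tau=\lambda$.

*Scaled bits.* Since $\lambda_\tau\le2T|e_{\tau ij}|$, we have the exact identity

$$
\lambda_\tau b_{\tau ij}=\min\big\{\lambda_\tau,\ 2T\max\{e_{\tau ij},0\}\big\}.
$$

For any bits $b$ and $b'$,

$$
\lambda_\tau(\neg b)=\lambda_\tau-\lambda_\tau b,\qquad \lambda_\tau(b\wedge b')=\min\{\lambda_\tau b,\lambda_\tau b'\}.
$$

We can therefore simulate, gate by gate, the Boolean computation of $\alpha_\tau$ and then of $\chi(\alpha_\tau)$. This produces $\lambda_\tau$ times each output bit.

Linear combinations give $\lambda_\tau p^+$ and $\lambda_\tau p^-$. Applying (7) with $s=2^L\lambda_\tau$ gives $\lambda_\tau p^\pm/q$, and we subtract. All these identities remain valid when $\lambda_\tau=0$. ∎

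### 3.3 Decomposition into rational directions

Let $\Psi:\mathbb R^n\to\mathbb R$ belong to a polynomial family whose pieces are linear, that is, $a_0=0$ in Definition 2. Put

$$
N=2nK^2,\qquad \mathcal H=\{h\in\mathbb Z^n:\|h\|_1\le N\},\qquad \bar q=2^{n^2}(4N)^n .
$$

Let $\mathcal K(x)$ be the set of all $u$ such that, for each $h\in\mathcal H$, the number $\langle h,u\rangle$ is zero or has the sign of $\langle h,x\rangle$.

**Lemma 7.** *For every $x$, there is a vector $a_x$ such that $\Psi(u)=\langle a_x,u\rangle$ for all $u\in\mathcal K(x)$.*

*Proof.* Let $O$ be the convex set of points that have the same sign as $x$ against every $h\in\mathcal H$. The difference of two allowed linear pieces is a multiple of $\langle h,\cdot\rangle$ for some $h\in\mathcal H$. Two pieces therefore agree everywhere on $O$ or nowhere on $O$.

The subsets of $O$ on which $\Psi$ equals a given piece are relatively closed and finite in number. They cover $O$, and any two are equal or disjoint. By connectedness, $\Psi$ equals one piece on $O$. Finally, $u+tx\in O$ for $u\in\mathcal K(x)$ and $t>0$, so the claim follows by continuity. ∎

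We use the following result of Lenstra et al. (1982, Proposition 1.39). Given $\alpha\in\mathbb Q^n$ and a rational $\delta\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $q$ with

$$
1\le q\le2^{n(n+1)/4}\delta^{-n},\qquad \|q\alpha-p\|_\infty\le\delta .
$$

Let $\chi_0(\alpha)=p/q$ be the output for $\delta=1/(4N)$, so that $q\le\bar q$. Let $P$ be the least integer with $2^P\ge4N\bar q$.

**Lemma 8.** *Let $\rho\in\mathbb R^n$ satisfy $\|\rho\|_\infty=1$, let $\|\alpha-\rho\|_\infty\le2^{-P}$, and put $v=\chi_0(\alpha)$.*

*(a) We have $\|v\|_\infty\le1$ and $\|\rho-v\|_\infty\le\frac12$. Moreover, $v_i=\rho_i$ whenever $\rho_i\in\{-1,0,1\}$.*

*(b) For each $h\in\mathcal H$, there is $\theta\in[0,2]$ with $\langle h,v\rangle=\theta\langle h,\rho\rangle$. If $\langle h,v\rangle\ne0$, then $|\langle h,v\rangle|\ge1/\bar q$.*

*Proof.* We have $\|q\rho-p\|_\infty\le1/(4N)+\bar q\,2^{-P}\le1/(2N)$. Part (a) follows because $p_i$ and $q$ are integers.

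For (b), note that $|q\langle h,\rho\rangle-\langle h,p\rangle|\le\frac12$. If the integer $\langle h,p\rangle$ is zero, take $\theta=0$. Otherwise $q\langle h,\rho\rangle/\langle h,p\rangle\in[\frac12,\frac32]$, and $|\langle h,v\rangle|\ge1/q$. ∎

We now define a continuous version of the decomposition of Frank and Tardos (1987). Set $r_1=x$. For $k=1,\dots,n$, compute $s_k=\|r_k\|_\infty$ and apply Lemma 6 to $\chi_0$, with $z=r_k$ and with all scales and the total weight equal to $s_k$. This gives weights $\lambda_{k\tau}$ and vectors $\lambda_{k\tau}v_{k\tau}$ for $\tau=0,\dots,n$. Set

$$
r_{k+1}=r_k-\sum_\tau\lambda_{k\tau}v_{k\tau}. \tag{8}
$$

If $s_k=0$, all weights vanish and $r_{k+1}=0$. Otherwise Lemma 8 applies to $\rho_k=r_k/s_k$ and to every $v_{k\tau}$, and

$$
r_{k+1}=\sum_\tau\lambda_{k\tau}(\rho_k-v_{k\tau}).
$$

Thus $s_{k+1}\le s_k$. Zero coordinates of $r_k$ remain zero, and coordinates of largest absolute value become zero. Hence $r_{n+1}=0$ and

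$$
x=\sum_{k=1}^n\sum_{\tau=0}^n\lambda_{k\tau}v_{k\tau}. \tag{9}
$$

The next lemma recovers $\langle a_x,v_{k\tau}\rangle$ from two rational evaluations of $\Psi$. It needs no information from later stages, whose scales may be arbitrarily small, and it may ignore earlier vectors of small weight.

**Lemma 9.** *Fix $k$ and $\tau$ with $s_k>0$. For each $j<k$, let $I_j\subseteq\{0,\dots,n\}$ satisfy*

$$
\sum_{\sigma\notin I_j}\lambda_{j\sigma}<s_j/2. \tag{10}
$$

*Put $g_j=\sum_{\sigma\in I_j}v_{j\sigma}$ for $j<k$, and $g_k=v_{k\tau}$. Let $\varepsilon=1/(4(n+1)N\bar q)$ and $u_l=\sum_{j=1}^l\varepsilon^jg_j$, with $u_0=0$. Then*

$$
\langle a_x,v_{k\tau}\rangle=\varepsilon^{-k}\big(\Psi(u_k)-\Psi(u_{k-1})\big). \tag{11}
$$

*Proof.* By Lemma 7, it suffices to show that $u_l\in\mathcal K(x)$ for all $l\le k$. Fix $h\in\mathcal H$, and write $\langle h,v_{j\sigma}\rangle=\theta_{j\sigma}\langle h,\rho_j\rangle$ as in Lemma 8(b).

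Suppose that $i<k$ and $\langle h,g_i\rangle=0$. The nonzero numbers among the $\langle h,v_{i\sigma}\rangle$ have a common sign, so $\langle h,v_{i\sigma}\rangle=0$ for all $\sigma\in I_i$. By (8),

$$
\langle h,r_{i+1}\rangle=\Big(s_i-\sum_{\sigma\notin I_i}\lambda_{i\sigma}\theta_{i\sigma}\Big)\langle h,\rho_i\rangle .
$$

The factor in parentheses is positive by (10). Thus $\langle h,r_{i+1}\rangle$ and $\langle h,r_i\rangle$ have the same sign.

If $\langle h,g_j\rangle=0$ for all $j\le l$, then $\langle h,u_l\rangle=0$. Otherwise, let $j$ be the first index with $\langle h,g_j\rangle\ne0$. By the preceding paragraph, $\langle h,r_j\rangle$ has the sign of $\langle h,x\rangle$. By Lemma 8(b), so does $\langle h,g_j\rangle$, and $|\langle h,g_j\rangle|\ge1/\bar q$. The later terms satisfy

$$
\sum_{j<i\le l}\varepsilon^i|\langle h,g_i\rangle|\le2\varepsilon^{j+1}(n+1)N=\frac{\varepsilon^j}{2\bar q}.
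$$

Hence $\langle h,u_l\rangle$ has the sign of $\langle h,x\rangle$. ∎

### 3.4 Proof of Theorem 1

Suppose first that sharp lifts can be constructed in polynomial time. By duality, both values in (2) are maxima of finitely many affine functions, given by basic dual solutions of polynomial size. Both can be evaluated in polynomial time. Their difference therefore satisfies Definition 2.

Now let the family be polynomial. By Lemma 5, it suffices to construct a convex circuit for each component. By the homogenization in Appendix B, we may assume that the component is a function $\Psi$ as in Section 3.3.

The construction (8) is a convex circuit of polynomial size. It computes all $s_k$, $\lambda_{k\tau}$ and $\lambda_{k\tau}v_{k\tau}$. By (9) and Lemma 7,

$$
\Psi(x)=\sum_{k,\tau}\lambda_{k\tau}\langle a_x,v_{k\tau}\rangle . \tag{12}
$$

It remains to compute each summand.

Fix $(k,\tau)$, and let $P'$ be the least integer with $2^{P'}\ge32(n+1)\bar q^2$. Apply Lemma 6 with precision $P'$ and total weight $\lambda_{k\tau}$ to the following inputs:

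- for $j<k$ and all $\sigma$, the number $\lambda_{j\sigma}$ and the coordinates of $\lambda_{j\sigma}v_{j\sigma}$, each with scale $s_j$;
- the coordinates of $\lambda_{k\tau}v_{k\tau}$, each with scale $\lambda_{k\tau}$.

The hypotheses of Lemma 6 hold by Lemma 8(a) and the inequalities $\lambda_{k\tau}\le s_k\le s_j$. For $\chi$ we take the following algorithm, applied to a vector of readings.

1. For $j<k$, let $I_j$ consist of those $\sigma$ for which the reading of $\lambda_{j\sigma}/s_j$ is at least $1/(4(n+1))$.
2. For $\sigma\in I_j$, estimate $v_{j\sigma}$ by dividing the reading of $\lambda_{j\sigma}v_{j\sigma}/s_j$ by that of $\lambda_{j\sigma}/s_j$. Estimate $v_{k\tau}$ by its own reading.
3. Replace each estimated coordinate by the unique fraction with denominator at most $\bar q$ at distance less than $1/(2\bar q^2)$. If there is none, output $0$.
4. Form $u_{k-1}$ and $u_k$ from these vectors, and output the right side of (11).

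Step 3 takes polynomial time by continued fractions (Schrijver, 1986, Section 6.1). Step 4 evaluates $\Psi$ at two rational points of polynomial size. Thus $\chi$ runs in polynomial time on every input.

Suppose that $\lambda_{k\tau}>0$. Then all scales are positive, and every reading has error at most $2^{-P'}$. Each index omitted in Step 1 has $\lambda_{j\sigma}/s_j<1/(2(n+1))$, so (10) holds. Each coordinate estimated in Step 2 has error at most

$$
4(n+1)\cdot2\cdot2^{-P'}\le\frac1{4\bar q^2},
$$

so Step 3 recovers it exactly.

Different readings may select different sets $I_j$. By Lemma 9, they all produce the same number $\langle a_x,v_{k\tau}\rangle$. The weighted outputs of Lemma 6 therefore sum to $\lambda_{k\tau}\langle a_x,v_{k\tau}\rangle$. If $\lambda_{k\tau}=0$, they are all zero and the same formula holds.

Summing over $(k,\tau)$ gives (12) for every real $x$. We have used Lemma 6 a total of $n+n(n+1)$ times, with polynomially bounded parameters. The circuit is therefore constructed in polynomial time. ∎

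## 4 A DC algorithm with a fixed penalty

### 4.1 Algorithm design

Let Assumption 1 hold, and let $F$ be convex and $L_F$-Lipschitz on $C$. Both reformulations take the form

$$
\min_{z\in Z}\ W(z)=U(z)-\beta V(z), \tag{13}
$$

where $Z$ is a polytope, $U$ is convex and continuous on $Z$, and $V$ is convex, polyhedral and finite everywhere.

- If $S$ is lower semicontinuous, we may use Theorem 3 with $Z=X$ and $\beta>L_F$. Here $V$ is extended beyond $X$ as the function $\kappa_0V_0$ from its proof.
- In general, we use Theorem 4 with $Z=C$, $U=F+\beta G$ and $\beta>\kappa L_F$. We then start at a point of $\Gamma$, which one lower level solve provides.

The function $V$ can have kinks that $W$ does not have, so an ordinary DC critical point need not be a local minimizer. We therefore use the polyhedral DC algorithm of Pham Dinh and Le Thi (1997) with a random choice of linearization, in the spirit of Pang et al. (2017). The scheme is standard. What is new is the exact program (13) to which it is applied.

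### 4.2 Algorithm steps

**Algorithm 1.** Choose $z^0$ as above. For $k=0,1,\dots$:

1. Draw $d^k$ uniformly from the unit sphere, independently of the past.
2. Find $\xi^k$ maximizing $\langle\xi,d^k\rangle$ over $\partial V(z^k)$. This is a linear program over the dual optimal set of the program defining $V(z^k)$.
3. Minimize the convex function $U(z)-\beta\langle\xi^k,z\rangle$ over $Z$. If $z^k$ is a minimizer, set $z^{k+1}=z^k$. Otherwise let $z^{k+1}$ be any minimizer.

## 5 Theoretical Investigations

### 5.1 Convergence analysis

**Theorem 10.** *In either setting of Section 4.1, with exact subproblem solutions, Algorithm 1 almost surely becomes constant after finitely many steps at a local minimizer of (13). This point yields a local minimizer of (BP).*

*Proof.* Almost surely, each $\xi^k$ is a vertex of $\partial V(z^k)$. Such vertices come from a fixed finite set. For each of them, put

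$$
m_\xi=\min_{z\in Z}\{U(z)-\beta\langle\xi,z\rangle+\beta V^*(\xi)\},
$$

where $V^*$ is the conjugate of $V$. If the iterate moves at step $k$, then $W(z^{k+1})\le m_{\xi^k}<W(z^k)$. Each vertex therefore causes at most one move.

For $z'$ near $z$, we have $V(z')=V(z)+\max_\xi\langle\xi,z'-z\rangle$, with $\xi$ ranging over the vertices of $\partial V(z)$. If no vertex causes a move from $z$, then $z$ is a local minimizer of $W$. Otherwise a move occurs almost surely, since each vertex is drawn with positive probability. This proves the first claim.

In the setting of Theorem 3, the final point locally minimizes $\varphi$, and we pair it with a $y$ attaining $\varphi$. In the setting of Theorem 4, we have $W(z^k)\le F(z^0)\le\max_CF$, so that theorem applies. ∎

We do not claim a polynomial bound on the number of steps.

### 5.2 A consequence for extended formulations

Hertrich and Loho (2024) define the *virtual extension complexity* of a polytope $\mathcal P$ as the least total number of inequalities in extended formulations of polytopes $\mathcal Q$ and $\mathcal R$ with $\mathcal P+\mathcal Q=\mathcal R$. They show that such a pair of small encoding size permits efficient linear optimization over $\mathcal P$. Theorem 1 gives the converse.

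**Corollary 11.** *Consider a family of nonempty polytopes $\mathcal P$ whose vertices are rational vectors of polynomial size and over which linear optimization takes polynomial time. One can construct in polynomial time extended formulations of polytopes $\mathcal Q$ and $\mathcal R$ with $\mathcal P+\mathcal Q=\mathcal R$.*

*Proof.* The support functions $\sigma_{\mathcal P}$ form a polynomial family. By Theorem 1 and (2), $\sigma_{\mathcal P}+V=G$ for two finite linear programming values of polynomial size. By duality,

$$
V(x)=\max_{\eta\in\Omega}\langle\eta,e+Hx\rangle,\qquad \Omega=\{\eta\ge0:E^\top\eta=\ell\}.
$$

Since $V$ is finite everywhere, $H^\top$ vanishes on the recession cone of $\Omega$. Hence $\mathcal Q=H^\top\Omega$ is a polytope, and $V(tx)/t\to\sigma_{\mathcal Q}(x)$ as $t\to\infty$. Define $\mathcal R$ from $G$ in the same way. Then $\sigma_{\mathcal P}+\sigma_{\mathcal Q}=\sigma_{\mathcal R}$. ∎

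By Edmonds (1965), the corollary applies to the perfect matching polytope of the complete graph on an even number $n$ of vertices. Its virtual extension complexity is thus polynomial in $n$, although its extension complexity is $2^{\Omega(n)}$ (Rothvoss, 2017).

### 5.3 Limits of the construction

*The division gate cannot be omitted.* By (7), $\operatorname{div}_L$ takes every value $1/q$ with $1\le q\le2^L$ at an integer point. A circuit with only affine and maximum gates maps integer points into $\mathbb Z[1/\Delta]$, where $\Delta$ is the product of the denominators of its coefficients. If it computes $\operatorname{div}_L$, every prime up to $2^L$ divides $\Delta$. Chebyshev's bound gives $\log\Delta=\Omega(2^L)$. Thus Theorem 1 would be false with rational ReLU networks of polynomial encoding length in place of linear programs.

*Large slopes cannot be avoided.* The functions

$$
\Phi_k(x)=\operatorname{dist}\big(x,\{0,2^{-k},2\cdot2^{-k},\dots,1\}\big),
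$$

with $k$ given in unary, are $1$-Lipschitz and form a polynomial family. The slope of $\Phi_k$ drops by $2$ at each of $2^k$ points. For any sharp lift, $V+\Phi_k$ is convex by (2). The Lipschitz constant of $V$ is therefore at least $2^k$.

## 6 Bilevel Hyperparameter Tuning Examples

All data in this section are rational. Cross-validation is covered by taking the product of the training problems over the folds.

### 6.1 Lasso and elastic net with a fixed ridge weight

Let $M$ be the training design, $r$ the response, and $\mu\ge0$ a fixed number. Let $X$ be a polytope of weight vectors with $x_j\ge\underline x>0$. The training problem is

$$
\min_{\theta,t}\ \tfrac12\|r-M\theta\|_2^2+\tfrac\mu2\|\theta\|_2^2+x^\top t\quad\text{s.t.}\quad-t\le\theta\le t .
$$

Every solution has $t_j=|\theta_j|\le\|r\|_2^2/(2\underline x)$. Adding this bound leaves the solutions unchanged and gives Assumption 1.

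If $M^\top M+\mu I$ is positive definite, the solution is unique. Theorem 3 then writes the squared validation error, as a function of any number of weights, exactly as the value of a convex quadratic program minus the value of a linear program. Both have polynomial size.

The same holds for the ordinary lasso with one common weight and an arbitrary design, where the error is minimized over the lasso solutions. Indeed, the fit $M\theta$ is unique and hence continuous in the weight. The solution set consists of the minimizers of $\sum_jt_j$ with this fit, so it is lower semicontinuous by the sensitivity result of Section 2.2.

With separate weights, $\mu=0$ and two equal columns, the solution can jump when their weights cross. In that case no linear lift in $x$ alone exists, and Theorem 4 applies.

### 6.2 Support vector machine with a fixed kernel

Let $\mathbf K$ be a positive semidefinite kernel matrix, $b_i\in\{-1,1\}$ the labels, and $x_i\ge0$ the misclassification costs. Without an intercept, the dual training problem is

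$$
\min_\eta\ \tfrac12\sum_{i,j}\eta_i\eta_jb_ib_j\mathbf K_{ij}-\sum_i\eta_i\quad\text{s.t.}\quad0\le\eta\le x .
$$

Here $D=0$, so $S$ is lower semicontinuous even if $\mathbf K$ is singular. The validation hinge loss is convex and piecewise linear in $\eta$. By Theorem 3, its minimum over $S(x)$ is a difference of two linear programming values of polynomial size on any rational polytope of costs.

With an intercept, one can use the primal problem in the expansion coefficients, the intercept and the slack variables, confined to a rational box that contains a feasible point. The costs enter its objective linearly, and Theorem 4 gives an exact reformulation.

## Appendix A. Proof of Lemma 2

(a) For a set $I$ of rows, let $\mathcal M_I(x)$ be the polyhedron of pairs $(y,\eta)$ satisfying

$$
Qy+c+Dx+A^\top\eta=0,\qquad Ay\le b+Bx,\qquad \eta\ge0,
$$

with the rows in $I$ active and $\eta_i=0$ for $i\notin I$. By the KKT conditions, $S(x)$ is the union over $I$ of the projections of $\mathcal M_I(x)$. Thus $\Gamma$ is a bounded finite union of polyhedra, and it is compact.

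For a convex quadratic program, $Qy$ is constant on the solution set, and a multiplier for one solution is a multiplier for all. The inclusion "$\subseteq$" in (3) follows.

For the converse, fix a multiplier $\eta$. If $\eta_i>0$, row $i$ is active throughout $S(x)$, so $(\psi_A(x))_i=(b+Bx)_i$. Every $y$ in the right side of (3) therefore satisfies the KKT conditions with $\eta$.

(b) Compactness of $\Gamma$ makes $\psi_d$ lower semicontinuous on $X$. Lower semicontinuity of $S$ makes it upper semicontinuous.

For each $x\in X$, there is a set $I$ such that

$$
\psi_d(x)=\min\{\langle d,y\rangle:(y,\eta)\in\mathcal M_I(x)\}.
$$

In this linear program, $x$ enters only the right-hand side. A basic optimal dual solution expresses $\psi_d(x)$ as an affine function of $x$ whose coefficients have polynomial size, independently of $x$.

At a rational $x$, some $\bar y\in S(x)$ can be computed exactly in polynomial time (Kozlov et al., 1980). Then

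$$
S(x)=\{y\in\mathcal F(x):\ Qy=Q\bar y,\ (c+Dx)^\top(y-\bar y)=0\},
$$

and $\psi_d(x)$ is found by linear programming.

The projection $\Pi_X$ is continuous and solves a strictly convex quadratic program. The last two arguments apply to it on all of $\mathbb R^n$. Finally, composing two polynomial families preserves the three conditions of Definition 2.

(c) Up to a term that does not depend on its decision variable, the proximal problem has the form $(P_x)$, with matrix $Q+I/\gamma$ and parameter $(x,y)\in C$. It satisfies Assumption 1. Its solution is unique, and hence continuous by (a). By (b), the coordinates of $S_\gamma\circ\Pi_C$ form a polynomial family. Subtracting the $y$-part of $\Pi_C$ and taking the $\ell_1$ norm preserves the conditions of Definition 2. ∎

## Appendix B. Homogenization

Let $\Phi$ be a scalar member of a polynomial family. For $t>0$, put $\Psi(x,t)=t\,\Phi(x/t)$. This function is continuous, and at each point it equals one of the finitely many linear forms $(\langle a,x\rangle+a_0t)/d$. Along any segment it is piecewise affine with bounded slopes, so it is Lipschitz.

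Hence $\Psi$ extends continuously to $t=0$, where it still equals one of these forms at each point. Set $\Psi(x,-t)=\Psi(x,t)$. Conditions 1 and 2 of Definition 2 now hold on $\mathbb R^{n+1}$, with linear pieces and the same $K$.

Evaluation at rational points with $t\ne0$ is immediate. For $t=0$, let $q$ be a common denominator of $x$. If two distinct functions $t\mapsto(\langle a,x\rangle+a_0t)/d$ agree at some $t>0$, then $t\ge1/(2qK^2)$. With $t_0=1/(4qK^2)$, the function $\Psi(x,\cdot)$ is therefore affine on $[0,2t_0]$, and

$$
\Psi(x,0)=2\Psi(x,t_0)-\Psi(x,2t_0).
$$

Thus the functions $\Psi$ form a polynomial family with linear pieces. A circuit for $\Psi$, evaluated at $(x,1)$, is a circuit for $\Phi$. ∎
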